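\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\makeatletter
\renewcommand{\ALG@name}{Protocol}
\makeatother

\newcommand{\e}{\mathrm{e}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\llog}{\lambda^{\log}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Prediction with Expert Advice\\ for All Smooth Loss Functions at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aggregating Algorithm competes with $K$ experts with regret $(\ln K)/\eta$, where $\eta$ is the mixability constant of the loss function, but it must be told the loss function. We show that for binary outcomes one deterministic strategy has regret at most $(\ln K+C)/\eta$ for every smooth proper loss function simultaneously. The constant $C$ is explicit and depends on the loss function only. The best bound previously known for this class grows as the cube root of the number of steps. For any finite number of outcomes, we characterize the families of loss functions that admit such a guarantee, and we find the critical smoothness for bounded regret. Finally, we show that the known bound $\ln(KM)$ for $M$ loss functions is optimal to within $\ln2$, which answers a question of Chernov and Vovk.
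\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster called Learner tries to predict almost as well as each member of a pool of experts. If the loss function $\lambda$ is mixable, the Aggregating Algorithm (AA) keeps Learner's regret to Expert~$\theta$ below $\eta_\lambda^{-1}\ln(1/P_0(\theta))$ forever~\cite{V90}. Here $P_0$ is a distribution on the pool and $\eta_\lambda$ is the mixability constant. The factor $\eta_\lambda^{-1}$ cannot be improved~\cite{V98}.

The predictions of the AA depend on $\lambda$, whereas a probability forecast usually has many users, whose loss functions the forecaster does not know. Chernov, Kalnishkan, Zhdanov, and Vovk~\cite[Section~5]{CKZV} observed that defensive forecasting can serve several proper mixable loss functions at once. With $K$ experts and $M$ loss functions its regret is at most $\eta_\lambda^{-1}\ln(KM)$. Chernov and Vovk~\cite{CV} developed this setting and asked whether the dependence on $M$ is optimal. With weights, the argument covers countably many loss functions. It does not extend further by density, because a small change of the loss function accumulates over the steps.

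Prediction under an unknown loss function has since been studied under the name of omniprediction~\cite{GKRSW,GJRR,OKK}, typically with regret of order $\sqrt N$ after $N$ steps. The work closest to ours is by Liu, Luo, and Ratliff~\cite{LLR}. For binary outcomes they obtain regret $\tilde O(N^{1/3}(\ln K)^{2/3}/\eta_\lambda)$ for all mixable proper loss functions, and they show that $N^{1/3}$ is unavoidable for that class. Their regret is bounded only for a finite list of loss functions fixed in advance. Okoroafor~\cite{O} obtains the same rate for swap regret and convex Lipschitz proper loss functions. For the special pool of constant experts, simultaneous logarithmic bounds are known~\cite{FLMS}.

This paper shows that for smooth loss functions nothing needs to grow with~$N$. For binary outcomes there is one strategy such that
\begin{equation}\label{eq:goal}
\forall\lambda\ \forall\theta\ \forall N\qquad
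L_N(\lambda)\le L_N^\theta(\lambda)+\frac1{\eta_\lambda}\left(\ln\frac1{P_0(\theta)}+C_\lambda\right),
\end{equation}
where $\lambda$ ranges over all smooth proper loss functions, and $L_N(\lambda)$ and $L_N^\theta(\lambda)$ are the cumulative losses of Learner and Expert~$\theta$. We call $C_\lambda$ the \emph{price} of~$\lambda$. It depends neither on the horizon nor on the pool. For example, it is $\ln(2\e)$ for the logarithmic loss and $\ln32$ for the square loss.

Section~\ref{sec:setting} introduces the setting and recalls defensive forecasting. Section~\ref{sec:binary} proves~\eqref{eq:goal} with an explicit price (Theorem~\ref{thm:main}). The price is finite if the curvature of $\lambda$ relative to the logarithmic loss has a H\"older continuous derivative. If the derivative is merely continuous, no strategy can keep all regrets bounded, even against two experts (Theorem~\ref{thm:C1}). The same section answers the question of Chernov and Vovk (Theorem~\ref{thm:finite}).

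The rest of the paper allows any finite number $d$ of outcomes. Section~\ref{sec:criterion} gives a necessary and sufficient condition for a price function to be attainable up to an additive constant (Theorem~\ref{thm:criterion}). It implies that defensive forecasting attains, up to such a constant, every price function that any method attains. Section~\ref{sec:many} obtains bounded regret for all loss functions whose entropy is strongly concave and has more than $(d+3)/2$ derivatives, with a leading factor arbitrarily close to $\eta_\lambda^{-1}$ (Theorem~\ref{thm:many}). The exponent is sharp, and for $d\ge3$ neither of the other two qualifications can be removed (Theorem~\ref{thm:limits}).

The strategy for~\eqref{eq:goal} rests on the linearity of regret in the loss function. A prior on loss functions need not charge $\lambda$, or anything that resembles it. It suffices that $\lambda$ is the \emph{mean} of a distribution at finite relative entropy from the prior. This use of exponential weights is familiar in online linear optimization~\cite{HEK}, and \cite{LLR} applies it with a prior on single decision thresholds. Our prior is on \emph{sets} of thresholds, each of which defines a $1$-mixable loss function. The sets are generated by a two-state Markov process. Such priors have been used along the time axis for tracking and for specialist experts~\cite{V99,KAW}; here the process runs along the axis of probabilities.

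\section{Unknown Loss Functions and Defensive Forecasting}
\label{sec:setting}

Let $\Omega$ be a set of $d\ge2$ outcomes, $\PPP$ the simplex of distributions on $\Omega$, and $\PPP^\circ$ the set of distributions with full support. For $\pi,f\in\mathbb R^\Omega$ we write $\EXP_\pi f=\sum_\omega\pi(\omega)f(\omega)$. A \emph{loss function} is a continuous function $\lambda\colon\PPP^\circ\times\Omega\to\mathbb R$. We abbreviate $\lambda(\pi,\cdot)$ to $\lambda(\pi)$, and we identify loss functions that differ by a function of $\omega$ alone. A loss function is \emph{proper} if $\EXP_\pi\lambda(\pi)\le\EXP_\pi\lambda(\pi')$ for all $\pi,\pi'$. The logarithmic loss function is $\llog(\pi,\omega)=-\ln\pi(\omega)$.

The pool $\Theta$ is finite or countable. The game follows Protocol~\ref{prot}, in which no loss function appears.

\begin{algorithm}[ht]
\caption{Prediction with Expert Advice under an Unknown Loss}
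\label{prot}
\begin{algorithmic}
\FOR{$n=1,2,\dots$}
\STATE Each Expert $\theta\in\Theta$ announces $\pi_n^\theta\in\PPP^\circ$.
\STATE Learner announces $\pi_n\in\PPP^\circ$.
\STATE Reality announces $\omega_n\in\Omega$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Learner's \emph{regret} to Expert $\theta$ under $\lambda$ is
$$
R_N^\theta(\lambda)=\sum_{n=1}^N\bigl(\lambda(\pi_n,\omega_n)-\lambda(\pi_n^\theta,\omega_n)\bigr).
$$
All strategies for Learner are deterministic. A strategy for a finite pool has \emph{bounded regret} under $\lambda$ if $R_N^\theta(\lambda)$ is bounded above over all plays, $N$, and~$\theta$.

Our upper bounds also hold for the \emph{second-guessing} experts of~\cite{CKZV}. Such an expert announces a continuous map $\Gamma_n^\theta\colon\PPP\to\PPP^\circ$ and is charged for $\pi_n^\theta=\Gamma_n^\theta(\pi_n)$. Our lower bounds use only ordinary experts.

The next lemma restates known descriptions of mixability. Condition~(i) is the supermartingale property from~\cite{CKZV}, and (ii) is a form of the curvature condition from~\cite{ERW}.

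\begin{lemma}\label{lem:M}
For a loss function $\lambda$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\EXP_\pi\e^{\lambda(\pi)-\lambda(\pi')}\le1$ for all $\pi,\pi'\in\PPP^\circ$;
\item[(ii)] both $\lambda$ and $\bar\lambda=\llog-\lambda$ are proper.
\end{enumerate}
\end{lemma}
\begin{proof}
Direct substitution gives
\begin{equation}\label{eq:dual}
\EXP_{\pi'}\e^{\bar\lambda(\pi')-\bar\lambda(\pi)}=\EXP_\pi\e^{\lambda(\pi)-\lambda(\pi')}.
\end{equation}
So if $\lambda$ satisfies (i), then $\bar\lambda$ does too, and both are proper by Jensen's inequality. Conversely, let $\mu\in\PPP^\circ$ be proportional to $\pi\e^{\lambda(\pi)-\lambda(\pi')}$. Then
$$
\ln\EXP_\pi\e^{\lambda(\pi)-\lambda(\pi')}
=\EXP_\mu\bigl(\lambda(\mu)-\lambda(\pi')\bigr)+\EXP_\mu\bigl(\bar\lambda(\mu)-\bar\lambda(\pi)\bigr),
$$
and under (ii) both terms are non-positive.
\end{proof}

Let $\MMM$ be the set of loss functions satisfying these conditions. For proper $\lambda$ put $\eta_\lambda=\sup\{\eta\mid\eta\lambda\in\MMM\}$; the supremum is attained when it is finite. This is the usual mixability constant (see \cite[Section~3]{CKZV} and~\cite{ERW}), but the proofs use only the definition just given. We call $\lambda$ \emph{normalized} if $\eta_\lambda=1$.

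For $\lambda\in\MMM$ and $\delta=\lambda(\pi)-\lambda(\pi')$, adding the inequalities (i) for $(\pi,\pi')$ and $(\pi',\pi)$ gives
$$
\sum_\omega\Bigl(\sqrt{\pi(\omega)}\,\e^{\delta(\omega)/2}-\sqrt{\pi'(\omega)}\,\e^{-\delta(\omega)/2}\Bigr)^2
\le2-2\sum_\omega\sqrt{\pi(\omega)\pi'(\omega)}.
$$
Hence $\delta$ is bounded uniformly in $\lambda\in\MMM$ for fixed $\pi,\pi'$, and it tends to $0$ uniformly as $\pi'\to\pi$. We refer to this as the \emph{equicontinuity} of $\MMM$.

A \emph{record} is a finite sequence $r=(\pi_n,\pi_n',\omega_n)_{n\le N}$ of elements of $\PPP^\circ\times\PPP^\circ\times\Omega$. Put $R(\lambda;r)=\sum_n(\lambda(\pi_n,\omega_n)-\lambda(\pi'_n,\omega_n))$. Thus $R_N^\theta(\lambda)=R(\lambda;r_N^\theta)$ for $r_N^\theta=(\pi_n,\pi_n^\theta,\omega_n)_{n\le N}$. By a \emph{supermartingale} we mean a function $S$ from records to $[0,\infty)$ such that $S(r,\pi,\pi',\omega)$ is continuous in $(\pi,\pi')$ and
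$$
\EXP_\pi S(r,\pi,\pi',\cdot)\le S(r).
$$
By Lemma~\ref{lem:M} and equicontinuity, every mixture $\int\e^{R(\lambda;r)}\,\Pi(d\lambda)$ with respect to a finite measure $\Pi$ on $\MMM$ is a supermartingale.

\begin{lemma}\label{lem:DF}
Let $S$ be a supermartingale that is at most $1$ on the empty record and satisfies $S(r)\ge c\,\e^{R(\llog;r)}$ for some $c>0$. For every distribution $P_0$ on $\Theta$, Learner has a strategy guaranteeing, even against second-guessing experts, that
$$
\forall N\qquad\sum_{\theta}P_0(\theta)S(r_N^\theta)\le1.
$$
\end{lemma}
\begin{proof}
We use the following version of Levin's lemma~\cite[Subsection~3.7]{CKZV}. If $q\colon\PPP^\circ\times\Omega\to[0,\infty)$ is continuous and $\EXP_\pi q(\pi,\cdot)\le1$ for all $\pi$, then some sequence $\pi^{(i)}\in\PPP^\circ$ converges in $\PPP$ and satisfies $\lim_iq(\pi^{(i)},\omega)\le1$ for all~$\omega$.

Assume the claim for $N-1$ and put
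$$
q(\pi,\omega)=\sum_\theta P_0(\theta)S\bigl(r_{N-1}^\theta,\pi,\Gamma_N^\theta(\pi),\omega\bigr).
$$
Then $\EXP_\pi q(\pi,\cdot)\le1$. The terms are at most $P_0(\theta)S(r_{N-1}^\theta)/\pi(\omega)$, so the series converges locally uniformly and $q$ is continuous. Any one term with $P_0(\theta)>0$ shows that $q(\pi,\omega)\ge c'/\pi(\omega)$ for some $c'>0$. Therefore the limit of $\pi^{(i)}$ lies in $\PPP^\circ$, and Learner can announce it as $\pi_N$.
\end{proof}

Following~\cite{CKZV}, we call this strategy the \emph{Defensive Forecasting Algorithm} (DFA) for $S$.

\section{Binary Games}
\label{sec:binary}

In this section $\Omega=\{0,1\}$, and $\pi$ is identified with $p=\pi(1)$. For a bounded measurable function $\rho$ on $[0,1]$ let
\begin{equation}\label{eq:profile}
\lambda_\rho(p,\omega)=\int_{1/2}^p\frac{x-\omega}{x(1-x)}\,\rho(x)\,dx.
\end{equation}
We call $\rho$ the \emph{profile} of $\lambda_\rho$. This is the classical integral representation~\cite{S}, scaled so that $\llog$ has profile $1$. A continuously differentiable proper loss function has the profile
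\begin{equation}\label{eq:derivative}
\rho(p)=(1-p)\,\partial_p\lambda(p,0)=-p\,\partial_p\lambda(p,1).
\end{equation}
The function $\lambda_\rho$ is proper if and only if $\rho\ge0$ almost everywhere. By Lemma~\ref{lem:M}, it belongs to $\MMM$ if and only if $0\le\rho\le1$ almost everywhere. Thus $\eta_{\lambda_\rho}=1/\max\rho$ for continuous $\rho\ge0$.

For every record $r$ we have $R(\lambda_\rho;r)=\int_0^1\rho g$, where
$$
g(x)=\sum_{n}\frac{x-\omega_n}{x(1-x)}\bigl(\mathbf 1_{x<p_n}-\mathbf 1_{x<p'_n}\bigr).
$$
We call $g$ the \emph{regret density}. It is bounded and piecewise continuous.

\subsection{A Supermartingale for All Smooth Loss Functions}

Let $\xi(x)$, $x\in[0,1]$, be the Markov process on $\{0,1\}$ that starts from the uniform distribution and changes its state at rate $1$. Each path of $\xi$ is the profile of a loss function in $\MMM$. Therefore
\begin{equation}\label{eq:S}
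S(r)=\EXP\,\e^{R(\lambda_\xi;r)}=\EXP\exp\int_0^1\xi g
\end{equation}
is a supermartingale. For absolutely continuous $\rho\colon[0,1]\to[0,1]$ define
$$
\Phi(\rho)=1+\ln2+\int_0^1|\rho'|\ln\frac{|\rho'|}{\e\sqrt{\rho(1-\rho)}}\,dx,
$$
where the integrand is $0$ if $\rho'=0$. The integrand is bounded below, so $\Phi(\rho)$ is well defined, possibly as $+\infty$.

\begin{theorem}\label{thm:main}
The DFA for~\eqref{eq:S} has the following guarantee, even against second-guessing experts. For every proper loss function $\lambda$ with an absolutely continuous profile $\rho\not\equiv0$, every step $N$, and every expert $\theta$,
$$
R_N^\theta(\lambda)\le\frac1{\eta_\lambda}\left(\ln\frac1{P_0(\theta)}+\Phi(\eta_\lambda\rho)\right).
$$
\end{theorem}
\begin{proof}
The path $\xi\equiv1$ has probability $1/(2\e)$, so Lemma~\ref{lem:DF} applies and gives $S(r_N^\theta)\le1/P_0(\theta)$. Since regret is linear in $\lambda$, it suffices to prove that
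\begin{equation}\label{eq:key}
\int_0^1\rho g\le\ln\EXP\exp\int_0^1\xi g+\Phi(\rho)
\end{equation}
for every regret density $g$ and every absolutely continuous $\rho\colon[0,1]\to[0,1]$.

We may assume $0<\rho<1$. Indeed, replacing $\rho$ by $\epsilon+(1-2\epsilon)\rho$ does not decrease $\rho(1-\rho)$. So the new integrand in $\Phi$ is at most $1-2\epsilon$ times the old one, and we can let $\epsilon\to0$.

For $i\in\{0,1\}$ let $u_i(x)=\EXP\bigl[\mathbf 1_{\xi(x)=i}\exp\int_0^x\xi g\bigr]$. These functions are positive and Lipschitz, $u_0(0)=u_1(0)=1/2$, and almost everywhere they satisfy the forward equations
\begin{equation}\label{eq:ode}
u_0'=u_1-u_0,\qquad u_1'=u_0-u_1+gu_1.
\end{equation}
Let $h(t)=-t\ln t-(1-t)\ln(1-t)$ and put
\begin{gather*}
G=\rho\ln u_1+(1-\rho)\ln u_0+\tfrac12h(\rho),\\
w=\ln\frac{u_1}{u_0}-\frac12\ln\frac\rho{1-\rho},\qquad s=\sqrt{\rho(1-\rho)}.
\end{gather*}
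The function $G$ is absolutely continuous. Since $\rho u_0/u_1=s\e^{-w}$ and $(1-\rho)u_1/u_0=s\e^{w}$, equations~\eqref{eq:ode} give
$$
G'=\rho g-1+\rho'w+s(\e^w+\e^{-w}).
$$
For $a\ge0$ and all real $z$ we have $s\e^z-az\ge-a\ln(a/(\e s))$. Taking $a=|\rho'|$ and $z=|w|$, we get
$$
G'\ge\rho g-1-|\rho'|\ln\frac{|\rho'|}{\e s}.
$$
Now integrate over $[0,1]$. We have $G(0)\ge-\ln2$. By the concavity of the logarithm,
$$
G\le\rho\ln\frac{u_1}\rho+(1-\rho)\ln\frac{u_0}{1-\rho}\le\ln(u_0+u_1).
$$
As $u_0(1)+u_1(1)=\EXP\exp\int_0^1\xi g$, inequality~\eqref{eq:key} follows.
\end{proof}

The strategy is explicit. The value of~\eqref{eq:S} is obtained by solving the linear system~\eqref{eq:ode} for each expert, and the step of the DFA is a search in one variable.

\subsection{Examples}

The following lemma, proved in the Appendix, gives two conditions for the price to be finite.

\begin{lemma}\label{lem:finite}
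Let $\rho\colon[0,1]\to[0,1]$ be absolutely continuous.
\begin{enumerate}
\item[(a)] If $|\rho'(x)-\rho'(y)|\le H|x-y|^\alpha$ for all $x,y$, where $0<\alpha\le1$, then $\Phi(\rho)\le4+3H/\alpha$.
\item[(b)] If $[0,1]$ splits into $k$ intervals on which $\rho$ is monotone, then $\Phi(\rho)\le2+k+\int|\rho'|\ln^+|\rho'|$.
\end{enumerate}
\end{lemma}

Suppose that $\lambda$ is proper, $\lambda(\cdot,0)\in C^3[0,1)$, and $\lambda(\cdot,1)\in C^3(0,1]$. By~\eqref{eq:derivative}, its profile is in $C^2[0,1]$, so part~(a) applies. This proves~\eqref{eq:goal} for all such loss functions that depend on the forecast. They include all the smooth loss functions of~\cite{V15}, and they may be unbounded or not strictly proper. Part~(b) covers the beta family $\rho(x)=x^a(1-x)^b$ for all real $a,b\ge0$.

For the logarithmic loss, $\Phi=\ln(2\e)$. The square loss $(p-\omega)^2$ has $\eta_\lambda=2$ and the normalized profile $4x(1-x)$, for which $\Phi=\ln32$. So against $K$ equally weighted experts the same forecasts have logarithmic regret below $\ln K+1.7$ and square regret below $\frac12\ln K+1.74$.

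\begin{remark}
Theorem~\ref{thm:main} remains true for outcomes $\omega\in[0,1]$, where~\eqref{eq:profile} defines the Bregman divergences. Indeed, \eqref{eq:S} is convex in the last outcome, so a forecast that is safe for $\omega\in\{0,1\}$ is safe for all $\omega\in[0,1]$. The experts may also be allowed to announce $0$ or $1$. Replacing their forecasts $p$ at step $n$ by $(1-\epsilon_n)p+\epsilon_n/2$ adds at most $-\sum_n\ln(1-\epsilon_n)$ to the price, and this can be made arbitrarily small.
\end{remark}

\subsection{Lower Bounds}

Both lower bounds in this subsection use one device: Learner's opponents can confine the game to a short interval of probabilities. Fix a strategy for Learner against Experts $1,\dots,K$, and let $g^k$ be the current regret density for Expert~$k$.

\begin{lemma}\label{lem:confine}
Let $I\subset(0,1)$ be a closed interval. Suppose that the strategy has bounded regret under some $\lambda_\rho\in\MMM$ with $\rho=1$ on $I$. Let $q_1,\dots,q_K$ be interior points of $I$, let $\TTT$ be the set of leaves of a finite full binary tree, and let $Q_k$ be the distribution on $\TTT$ generated by independent Bernoulli$(q_k)$ bits.

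Then for every position of the game there is a distribution $P$ on $\TTT$, with full support, that has the following property. For each $z\in\TTT$ the opponents can continue the play for finitely many steps so that, for all $k$, the increment $\Delta g^k$ satisfies
$$
\Delta g^k\ge0\ \text{ outside }I,\qquad\int_I\Delta g^k\ge\ln\frac{Q_k(z)}{P(z)}.
$$
\end{lemma}
\begin{proof}
Expert $k$ always announces $q_k$. Call a step \emph{void} if Learner's forecast is outside $I$. At a void step Reality chooses $0$ if the forecast is to the right of $I$, and $1$ if it is to the left. The increment of each $g^k$ is then non-negative, and its integral over $I$ is at least a fixed positive number. Since the regret under $\lambda_\rho$ is bounded, there cannot be infinitely many void steps in a row.

At the other steps Reality outputs the successive bits of $z$. The increment of $g^k$ at such a step is supported in $I$, and its integral is the logarithmic regret of the step. Let $P(z)$ be the product of the probabilities that Learner assigns to the bits of $z$. Each of these forecasts is determined by the preceding bits, so $P$ is a distribution on $\TTT$. Summing over the steps gives the claim.
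\end{proof}

For $M$ normalized loss functions and $K$ experts, defensive forecasting guarantees regret $\ln(KM)$~\cite{CKZV,CV}. A lower bound of order $\ln M$ can be read off the construction in~\cite{LLR}. The next theorem determines the worst case to within $\ln\frac K{K-1}$.

\begin{theorem}\label{thm:finite}
For all $K\ge2$ and $M\ge1$ there are normalized loss functions $\lambda_1,\dots,\lambda_M$ with $C^\infty$ profiles such that, for every strategy, the supremum of $R_N^k(\lambda_j)$ over plays, $N$, $k$, and $j$ is at least $\ln(M(K-1)+1)$.
\end{theorem}
\begin{proof}
Choose disjoint closed intervals $I_A\subset(0,1)$ of positive length, indexed by the sets $A\subseteq\{1,\dots,M\}$ of size one or two. Let $\lambda_j$ have a smooth profile with values in $[0,1]$ that equals $1$ on $I_A$ if $j\in A$ and $0$ on $I_A$ if $j\notin A$. We may assume that the strategy has bounded regret under each $\lambda_j$. Call the current value of $\exp R^k(\lambda_j)$ the \emph{mass} of the pair $(j,k)$. Fix $\epsilon\in(0,1)$.

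A \emph{contest on $A$} with weights $m_1,\dots,m_K\ge0$, not all zero, is played as follows. Apply Lemma~\ref{lem:confine} on $I_A$ with distinct $q_k$ and $\TTT=\{0,1\}^n$. By the law of large numbers, $\sum_z\max_km_kQ_k(z)\to\sum_lm_l$ as $n\to\infty$. So for large $n$ there are a leaf $z$ and a \emph{winner} $k$ with
$$
m_kQ_k(z)/P(z)\ge(1-\epsilon)\sum\nolimits_lm_l.
$$
The opponents play this $z$. For $j\in A$, the mass of $(j,k)$ is multiplied by at least $(1-\epsilon)\sum_lm_l/m_k$. For $j\notin A$, no mass decreases.

A contest on $\{1\}$ with unit weights produces a pair of mass at least $(1-\epsilon)K$; call it the champion. For $j=2,\dots,M$ proceed as follows. Let the champion be $(i,k)$, where $i<j$. All masses for $\lambda_j$ are still at least $1$. A contest on $\{j\}$, with weight $0$ for $k$ and weight $1$ for the other experts, produces a pair $(j,k')$ with $k'\ne k$ and mass at least $(1-\epsilon)(K-1)$. Now play a contest on $\{i,j\}$ in which $m_k$ and $m_{k'}$ are the masses of $(i,k)$ and $(j,k')$ and the other weights are zero. One of the two pairs ends with mass at least $(1-\epsilon)(m_k+m_{k'})$, and it becomes the champion.

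The last champion has mass at least $(1-\epsilon)^{2M}\bigl(K+(M-1)(K-1)\bigr)$. It remains to let $\epsilon\to0$.
\end{proof}

By Lemma~\ref{lem:finite}(a), all profiles in $C^{1+\alpha}$, for all $\alpha>0$, can be served together. This fails for $\alpha=0$.

\begin{theorem}\label{thm:C1}
Every strategy against two experts has unbounded regret under some $\lambda_\rho\in\MMM$ with $\rho\in C^1[0,1]$.
\end{theorem}
\begin{proof}
We may assume that the logarithmic regret is bounded, since otherwise $\rho\equiv1$ works. Then Lemma~\ref{lem:confine} applies to every interval.

\emph{Trials.} Fix $A\ge1$ and define $\delta>0$ by $\e^\delta=(1-\e^{-A-2})/(1-\e^{-A}/2)$. We claim that from any position and on any interval $I$ the opponents can keep $\Delta g^1,\Delta g^2\ge0$ outside $I$ and force one of two results:
$$
\text{\emph{success}:}\ \int_I\Delta g^2\ge A\ \text{ and }\int_I\Delta g^1\ge-3;
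\qquad
\text{\emph{failure}:}\ \int_I\Delta g^1\ge\delta.
$$
Take $q_1\ne q_2$ so close that one bit changes $\ln(Q_2/Q_1)$ by at most $1$. Stop when this quantity reaches $A+2$, or else after $n$ bits. Let $\TTT_1$ be the set of leaves of the first kind, and take $n$ so large that $Q_2(\TTT_1)\ge1/2$. On $\TTT_1$ we have $\e^{A+2}\le Q_2/Q_1\le\e^{A+3}$. If some $z\in\TTT_1$ has $Q_2(z)/P(z)\ge\e^A$, it gives a success. Otherwise $P(\TTT_1)\ge\e^{-A}/2$, while $Q_1(\TTT_1)\le\e^{-A-2}$. Then some $z\notin\TTT_1$ has $Q_1(z)/P(z)\ge\e^\delta$ and gives a failure.

\emph{Stages.} Fix an open interval $J\subset(0,1)$ and declare it the only \emph{gap} of generation~$0$. For each gap $G$ of generation $j$, run a trial on the concentric closed interval $I$ of length $2^{-j-2}|G|$. After a success, $G$ is \emph{won}. After a failure, the two components of $G\setminus I$ become gaps of generation $j+1$. Gaps of generation $j$ have length at least $2^{-j-1}|J|$.

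Let generation $j$ have $n_j$ gaps, of which $w_j$ are won. Then
$$
2^{-j}n_j=1-\sum_{i<j}2^{-i}w_i.
$$
Suppose that this stays above $1/2$ forever. Then $w_j=o(2^j)$, so generations $0,\dots,j$ contain $o(2^j)$ successes and at least $2^{j-1}-o(2^j)$ failures. The logarithmic regret to Expert~1 tends to infinity, contrary to our assumption. Hence after finitely many generations $\sum_i2^{-i}w_i\ge1/2$, and the won gaps have total length at least $|J|/4$. The stage ends here.

The won gaps are disjoint, and each meets no trial interval except its own. Given $\epsilon>0$, put on each won gap $G$ a smooth non-negative bump that is supported in $G$, equals $\epsilon|G|/4$ on the middle quarter of $G$, and has slope at most $\epsilon$ in absolute value. Let $\rho_J$ be the sum of the bumps. If $g^2\ge0$ on $J$ before the stage, then after it
$$
\int\rho_Jg^2\ge\epsilon A|J|/16.
$$
Later trials outside $J$ cannot decrease this integral.

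\emph{The loss function.} Play stages on disjoint intervals $J_1,J_2,\dots$ in turn, with $\epsilon_i=2^{-i}$ and $A_i=16/(\epsilon_i|J_i|)$. Until stage $i$ begins, $g^2\ge0$ on $J_i$. The series $\rho=\sum_i\rho_{J_i}$ converges in $C^1[0,1]$, and $0\le\rho\le1$. After stage $i$ the regret to Expert~2 under $\lambda_\rho$ is at least $i$.
\end{proof}

\section{A Criterion of Attainability}
\label{sec:criterion}

We return to an arbitrary finite $\Omega$ and ask which guarantees of the form~\eqref{eq:goal} are possible. Let $\LLL$ be any set of normalized loss functions that contains $\llog$. A \emph{price function} $C\colon\LLL\to[0,\infty)$ is \emph{attainable} if, for every finite pool of ordinary experts and every $P_0$, some strategy guarantees
$$
R_N^\theta(\lambda)\le\ln\frac1{P_0(\theta)}+C(\lambda)\qquad\text{for all $\lambda\in\LLL$, $\theta$, and $N$.}
$$

An \emph{experiment} of length $m\ge0$ is a rule that chooses $\pi_n,\pi_n'\in\PPP^\circ$ as functions of $\omega_1,\dots,\omega_{n-1}$ for $n\le m$. Drawing each $\omega_n$ from $\pi_n$, we get a random record~$r$. An experiment can be stopped early, or padded to a greater length, by using steps with $\pi_n=\pi_n'$. Define
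$$
Z(C)=\sup_{\text{experiments}}\EXP\,\sup_{\lambda\in\LLL}\e^{R(\lambda;r)-C(\lambda)}.
$$
This is an analogue, for loss functions, of Shtarkov's sum~\cite{Sh}. For countable $\LLL$ we have $Z(C)\le\sum_\lambda\e^{-C(\lambda)}$, and the guarantees of~\cite{CKZV,CV} correspond to bounding the latter sum by $1$.

\begin{theorem}\label{thm:criterion}
Let $C$ be a price function on $\LLL$.
\begin{enumerate}
\item[(a)] If $Z(C)<\infty$, the DFA attains $C+\ln Z(C)$, even for countable pools of second-guessing experts.
\item[(b)] If $C$ is attainable, then $Z(C)\le200\,(C(\llog)+1)$.
\end{enumerate}
In particular, $C$ is attainable up to an additive constant if and only if $Z(C)<\infty$.
\end{theorem}

For $\lambda\in\MMM$, every experiment has $\Pr(R(\lambda;r)\ge x)\le\e^{-x}$ by Markov's inequality. The next lemma, proved in the Appendix, says that this is nearly tight when $\lambda$ is normalized.

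\begin{lemma}\label{lem:lottery}
For every normalized $\lambda$ and every $x>0$ there is an experiment with $\Pr(R(\lambda;r)\ge x)\ge\e^{-x}/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(a) Put
$$
S(r)=\frac1{Z(C)}\sup\EXP\,\sup_{\lambda\in\LLL}\e^{R(\lambda;r)+R(\lambda;r')-C(\lambda)},
$$
where the first supremum is over experiments generating $r'$. By equicontinuity, $S$ is finite and is continuous in the last pair of forecasts. A step $(\pi,\pi')$ followed by an experiment that depends on its outcome is again an experiment, so $S$ is a supermartingale. It equals $1$ on the empty record. The empty experiment shows that $S(r)\ge\e^{R(\lambda;r)-C(\lambda)}/Z(C)$ for all $\lambda\in\LLL$, including $\llog$. Lemma~\ref{lem:DF} now gives the claim.

(b) Fix an experiment of length $m$, and call it the \emph{test}. For $z\in\Omega^m$ let $P(z)$ be its probability and $r_z$ its record. Choose any $\lambda_z\in\LLL$ and put $a_z=R(\lambda_z;r_z)-C(\lambda_z)$. It suffices to bound $W=\sum_zP(z)\e^{a_z}$.

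Take Experts $0,1,\dots,K$ with $P_0(0)=1/2$ and $P_0(k)=1/(2K)$ for $k\ge1$. Let $K$ be so large that all the numbers $x_z=\ln(2K)+3-a_z$ are positive. Fix a strategy attaining $C$ for this pool, and consider the following random play with $K$ phases.

Each outcome is drawn from the forecast of Expert~0. In phase $k$, Experts $0$ and $k$ announce the forecasts $\pi$ and $\pi'$ of an experiment, and the other experts copy Expert~0. First they run the test, with some result $z$. Then they run the \emph{lottery}, which is the experiment of Lemma~\ref{lem:lottery} for $\lambda_z$ and $x_z$. Let $A_k$ be the event that the lottery of phase $k$ ends with $R(\lambda_z;r)\ge x_z$. The opponents' moves in different phases are independent, and
\begin{equation}\label{eq:win}
\Pr(A_k)\ge\frac12\sum_zP(z)\e^{-x_z}=\frac W{4\e^3K}.
\end{equation}

On $A_k$, at the end of phase $k$, the $\lambda_z$-loss of Expert~0 exceeds that of Expert~$k$ by at least $C(\lambda_z)+\ln(2K)+3$. By Learner's guarantee against Expert~$k$, it exceeds Learner's $\lambda_z$-loss by at least $3$. Write this last excess as $U_k+V_k+Y_k$, where the three terms are accumulated before phase~$k$, during its test, and during its lottery. On $A_k$ one of the terms is at least $1$.

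Let $\kappa_k'$ and $\kappa_k''$ be Learner's expected logarithmic regrets to Expert~0 during the test and the lottery of phase $k$. They are expected sums of Kullback--Leibler divergences, so they are non-negative. Learner's guarantee against Expert~0 gives
$$
\sum_k(\kappa'_k+\kappa''_k)\le B:=C(\llog)+\ln2.
$$
We treat the three terms in turn.

Conditionally on the outcomes of phase $k$, the function $\lambda_z$ is fixed and the earlier phases keep their law. By Lemma~\ref{lem:M}(i), the conditional expectation of $\e^{U_k}$ is at most $1$. Hence $\Pr(A_k,\,U_k\ge1)\le\Pr(A_k)/\e$.

The test uses finitely many forecasts. By equicontinuity and Pinsker's inequality, there is $\gamma>0$, depending only on the test, such that $V_k\ge1$ forces one of the divergences in the test to be at least $\gamma$. Thus $\Pr(V_k\ge1)\le\kappa'_k/\gamma$. Given the play before the lottery, $A_k$ has probability at most $\e^{-x_z}$. So $\Pr(A_k,\,V_k\ge1)\le c\kappa'_k/K$, where $c$ does not depend on $K$.

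During the lottery $\lambda_z$ is fixed, so $\EXP\e^{Y_k}\le1$. Since $\llog-\lambda_z$ is proper, $-\EXP Y_k\le\kappa_k''$. Therefore
$$
(\e-2)\Pr(Y_k\ge1)\le\EXP(\e^{Y_k}-1-Y_k)\le\kappa''_k.
$$

Summing these bounds over $k$ and using~\eqref{eq:win}, we get
$$
\Bigl(1-\frac1\e\Bigr)\frac W{4\e^3}\le\frac{cB}K+\frac B{\e-2}.
$$
Letting $K\to\infty$ gives $W\le200B$.
\end{proof}

As a first application, we show that the large prices in Theorem~\ref{thm:main} cannot all be lowered by more than a constant.

\begin{corollary}
Let $\Omega=\{0,1\}$, and let $C$ be attainable on the set of normalized $\lambda_\rho$ with $\Phi(\rho)<\infty$. Then for every integer $M\ge1$ this set contains a loss function with $\Phi(\rho)=\ln(2\e(2M+1))$ and
$$
C(\lambda_\rho)\ge\Phi(\rho)-9-\ln\bigl(C(\llog)+1\bigr).
$$
\end{corollary}
\begin{proof}
Split $[0,1]$ into equal intervals numbered $1,\dots,2M+1$. For $j\le M$ let $\rho_j$ rise linearly from $0$ to $1$ on interval $2j$ and be constant on either side of it. Then $\Phi(\rho_j)=\ln(2\e(2M+1))\le\ln M+3$.

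Consider the experiment that spends $n$ steps in each odd-numbered interval, with fixed forecasts $p\ne p'$ inside that interval. Let $P$ be the law of its outcomes. The measure $Q_j=\e^{R(\lambda_{\rho_j};r)}P$ is the product distribution that uses $p'$ where $\rho_j=1$ and $p$ where $\rho_j=0$. By the law of large numbers,
$$
\EXP\max_j\e^{R(\lambda_{\rho_j};r)}=\sum_z\max_jQ_j(z)\to M\qquad(n\to\infty).
$$
So $\max_jC(\lambda_{\rho_j})\ge\ln M-\ln Z(C)$, and Theorem~\ref{thm:criterion}(b) completes the proof.
\end{proof}

\section{Games with Many Outcomes}
\label{sec:many}

Identify $\PPP$ with a simplex in $\mathbb R^{d-1}$ by dropping the last coordinate, and let $e_\omega$ be the vertex corresponding to $\omega$. A continuously differentiable function $F$ defines the loss function
$$
\lambda_F(\pi,\omega)=-F(\pi)-\langle\nabla F(\pi),e_\omega-\pi\rangle,
$$
whose generalized entropy is $-F$. It is proper if and only if $F$ is convex~\cite{Sav}. The logarithmic loss corresponds to $F^{\log}(\pi)=\sum_\omega\pi(\omega)\ln\pi(\omega)$. By Lemma~\ref{lem:M}, for $F\in C^2$ we have
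\begin{equation}\label{eq:hess}
\lambda_F\in\MMM\iff0\preceq\nabla^2F\preceq\nabla^2F^{\log}\ \text{ on }\PPP^\circ.
\end{equation}

For $s\ge2$ let $\FFF_s$ consist of the functions in the H\"older space $C^s(\mathbb R^{d-1})$ whose Hessian is positive definite at every point of $\PPP$. The corresponding loss functions have $0<\eta_\lambda<\infty$. The Brier and spherical loss functions arise in this way for every $s$.

\begin{theorem}\label{thm:many}
There is a supermartingale whose DFA has the following guarantee, even against second-guessing experts. For every $s>(d+3)/2$, $F\in\FFF_s$, and $\epsilon\in(0,1/2]$ there is a finite constant $C(F,\epsilon)$, independent of the pool, such that for all $N$ and $\theta$
$$
R_N^\theta(\lambda_F)\le\frac1{(1-\epsilon)\eta_{\lambda_F}}\left(\ln\frac1{P_0(\theta)}+C(F,\epsilon)\right).
$$
In addition, $R_N^\theta(\llog)\le\ln(2/P_0(\theta))$.
\end{theorem}
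\begin{proof}
We use Gaussian priors and the shift argument familiar from Bayesian nonparametrics~\cite{VZ}. Regard $\PPP$ as a subset of the torus $\mathbb T=(\mathbb R/4\mathbb Z)^{d-1}$. Let $\phi_j$ be the real trigonometric orthonormal basis, and let $\nu_j$ be one plus the norm of the frequency of $\phi_j$. For $m\ge1$ put
$$
t_m=\frac{d+3}2+\frac1m,\qquad G_m=\sum_j\nu_j^{-t_m}\zeta_j\phi_j,
$$
where the $\zeta_j$ are independent standard normal variables.

We need three standard facts (see~\cite{B}). First, since $t_m>2+(d-1)/2$, the series defines a centred Gaussian element of $C^2(\mathbb T)$. Second, every ball about $0$ in this space has positive probability. Third, the Cameron--Martin space is the Sobolev space of functions $f=\sum_jf_j\phi_j$ with $\|f\|_m^2=\sum_j\nu_j^{2t_m}f_j^2<\infty$, and it contains $C^s(\mathbb T)$ for $s>t_m$.

Define
$$
S(r)=\frac12\e^{R(\llog;r)}+\sum_{m\ge1}2^{-m-1}\,\EXP\bigl[\e^{R(\lambda_{G_m};r)};\ \lambda_{G_m}\in\MMM\bigr].
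$$
This supermartingale satisfies the assumptions of Lemma~\ref{lem:DF}, and the claim about $\llog$ follows.

Given $F\in\FFF_s$, choose $m$ with $t_m<s$ and write $G=G_m$. After multiplying $F$ by a smooth cutoff that equals $1$ near $\PPP$, we may regard $f=(1-\epsilon)\eta_{\lambda_F}F$ as an element of $C^s(\mathbb T)$. Choose $\delta>0$ so that $\|G-f\|_{C^2}\le\delta$ implies $0\preceq\nabla^2G\preceq\eta_{\lambda_F}\nabla^2F$ on $\PPP$. By~\eqref{eq:hess}, this in turn implies $\lambda_G\in\MMM$. With $\hat f=\sum_j\nu_j^{t_m}f_j\zeta_j$, the Cameron--Martin formula gives
\begin{align*}
\EXP\bigl[\e^{R(\lambda_G;r)};\|G-f\|_{C^2}\le\delta\bigr]
&=\e^{R(\lambda_f;r)-\|f\|_m^2/2}\,\EXP\bigl[\e^{R(\lambda_G;r)-\hat f};\|G\|_{C^2}\le\delta\bigr]\\
&\ge\e^{R(\lambda_f;r)-\|f\|_m^2/2}\Pr(\|G\|_{C^2}\le\delta).
\end{align*}
The inequality holds because $R(\lambda_G;r)-\hat f$ is odd in $(\zeta_j)$, the ball is symmetric, and $\cosh\ge1$. Thus $R(\lambda_f;r)\le\ln S(r)+C(F,\epsilon)$ with
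$$
C(F,\epsilon)=(m+1)\ln2+\tfrac12\|f\|_m^2-\ln\Pr(\|G\|_{C^2}\le\delta).\qedhere
$$
\end{proof}

For $d=2$ the theorem requires only that $F''$ be positive and H\"older continuous of order greater than $1/2$. This is consistent with Theorem~\ref{thm:C1}, whose construction uses profiles with zeros. For large $d$, Theorem~\ref{thm:many} is weaker than Theorem~\ref{thm:main} in three ways: it needs more smoothness, it needs a non-degenerate Hessian, and it loses a factor $1-\epsilon$. All three are inherent in the problem.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Let $2\le s<(d+3)/2$. Every strategy against two experts has unbounded regret under $\lambda_F$ for some $F\in\FFF_s$.
\item[(b)] Let $d\ge3$. Every strategy against two experts has unbounded regret under the quadratic loss function $\lambda^v(\pi,\omega)=(v(\omega)-\EXP_\pi v)^2$ for some $v\in\mathbb R^\Omega$.
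\item[(c)] Let $d\ge3$, and let $\LLL$ consist of $\llog$ and the normalized $\lambda_F$ with $F\in\bigcap_s\FFF_s$. No price function on $\LLL$ is attainable.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. The borderline case $s=(d+3)/2$ is not settled here.

\begin{thebibliography}{99}
\small
\bibitem{B} V.~I.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{CKZV} A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, V.~Vovk. Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science} 411, 2010. Section numbers refer to arXiv:1003.2218.
\bibitem{CV} A.~Chernov, V.~Vovk. Prediction with expert evaluators' advice. ALT 2009. arXiv:0902.4127.
\bibitem{ERW} T.~van Erven, M.~D.~Reid, R.~C.~Williamson. Mixability is Bayes risk curvature relative to log loss. \emph{JMLR} 13:1639--1663, 2012.
\bibitem{FLMS} R.~Frongillo, H.~Luo, N.~A.~Mehta, J.~Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.
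\bibitem{GJRR} S.~Garg, C.~Jung, O.~Reingold, A.~Roth. Oracle efficient online multicalibration and omniprediction. SODA 2024.
\bibitem{GKRSW} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan, U.~Wieder. Omnipredictors. ITCS 2022.
\bibitem{HEK} D.~van der Hoeven, T.~van Erven, W.~Kot{\l}owski. The many faces of exponential weights in online learning. COLT 2018.
\bibitem{KAW} W.~M.~Koolen, D.~Adamskiy, M.~K.~Warmuth. Putting Bayes to sleep. NIPS 2012.
\bibitem{LLR} J.~Liu, H.~Luo, L.~J.~Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.
\bibitem{O} P.~Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.
\bibitem{OKK} P.~Okoroafor, R.~Kleinberg, M.~P.~Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
\bibitem{Sav} L.~J.~Savage. Elicitation of personal probabilities and expectations. \emph{JASA} 66, 1971.
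\bibitem{S} M.~J.~Schervish. A general method for comparing probability assessors. \emph{Annals of Statistics} 17, 1989.
\bibitem{Sh} Yu.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 1987.
\bibitem{VZ} A.~W.~van der Vaart, J.~H.~van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics} 36, 2008.
\bibitem{V90} V.~Vovk. Aggregating strategies. COLT 1990.
\bibitem{V98} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences} 56, 1998.
\bibitem{V99} V.~Vovk. Derandomizing stochastic prediction strategies. \emph{Machine Learning} 35, 1999.
\bibitem{V15} V.~Vovk. The fundamental nature of the log loss function. arXiv:1502.06254, 2015.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
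(a) We may assume $H>0$. Fix $x\in(0,1)$ with $a=|\rho'(x)|>0$, and let
$$
t=\min\{(a/(2H))^{1/\alpha},\,x,\,1-x\}.
$$
On $[x-t,x+t]$ the derivative keeps its sign and is at least $a/2$ in absolute value. Since $0\le\rho\le1$, both $\rho(x)$ and $1-\rho(x)$ are at least $at/2$. So the integrand in $\Phi$ is at most
$$
a\ln\frac1t\le\frac a\alpha\ln^+\frac{2H}a+a\ln\frac1{\min\{x,1-x\}}.
$$
The first term is at most $2H/(\e\alpha)$. By the mean value theorem $a\le1+H$, so the second term integrates to at most $(1+H)(1+\ln2)$. Hence $\Phi(\rho)\le(2+H)(1+\ln2)+2H/(\e\alpha)\le4+3H/\alpha$.

(b) On an interval of monotonicity, the substitution $t=\rho(x)$ bounds the integral of $|\rho'|\ln(1/\sqrt{\rho(1-\rho)})$ by $\int_0^1\ln(1/\sqrt{t(1-t)})\,dt=1$. The rest of the integrand is at most $|\rho'|\ln^+|\rho'|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Fix $\epsilon>0$. The loss function $(1+\epsilon)\lambda$ is proper but is not in $\MMM$. By Lemma~\ref{lem:M}, $\ell=\llog-(1+\epsilon)\lambda$ is not proper, so $\EXP_\mu\ell(\mu)>\EXP_\mu\ell(\mu')$ for some $\mu,\mu'$. Subdivide the segment between them by points $\mu=\mu_0,\dots,\mu_n=\mu'$ so finely that $\lambda$ changes by at most $\epsilon$ between neighbours.

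Put $D_i=\ell(\mu_{i+1})-\ell(\mu_i)$. Suppose that $\EXP_{\mu_i}D_i\ge0\ge\EXP_{\mu_{i+1}}D_i$ for every~$i$. Since $\EXP_\pi D_i$ is affine in $\pi$ along the segment, we get $\EXP_\mu D_i\ge0$. Summing over $i$ contradicts the choice of $\mu,\mu'$. Hence some neighbours $\pi,\pi'$ satisfy $\EXP_{\pi'}\ell(\pi')>\EXP_{\pi'}\ell(\pi)$.

Let $X=\lambda(\pi)-\lambda(\pi')$, so that $|X|\le\epsilon$. Jensen's inequality and~\eqref{eq:dual} give $\EXP_\pi\e^{(1+\epsilon)X}>1$, while $\EXP_\pi\e^X\le1$. Thus $\EXP_\pi\e^{\beta X}=1$ for some $\beta\in[1,1+\epsilon)$. The function $t\mapsto\EXP_\pi\e^{tX}$ is strictly convex and equals $1$ at $0$ and at $\beta$. So $X$ has positive mean under the distribution $\pi\e^{\beta X}$.

Under this distribution, the random walk with increments $X$ reaches level $x$ almost surely, and it overshoots by at most $\epsilon$. Changing the measure back to $\pi$, we see that the walk reaches $x$ with probability at least $\e^{-(1+\epsilon)(x+\epsilon)}$. For small $\epsilon$ this exceeds $\e^{-x}/2$. The required experiment repeats $(\pi,\pi')$ until the walk reaches $x$ or a sufficiently large number of steps has passed.
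\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) We combine the Baire category theorem with the idea, taken from~\cite{LLR}, of choosing the signs of local perturbations after the play.

Suppose that a strategy has bounded regret for every $F\in\FFF_s$. Its worst-case regret is a supremum of continuous linear functionals of $F\in C^s$, so it is lower semicontinuous. The set $\FFF_s$ is open in $C^s$. By Baire's theorem, the worst-case regret is at most some $B$ on a ball in $\FFF_s$; let $F_0$ be its centre. Below, $c_0,\dots,c_3$ are positive constants that do not depend on $\delta$, $\Delta$, or $n$.

Fix a smooth function $\psi$ on $\mathbb R^{d-1}$ that is supported in the unit ball and equals $\langle x,u\rangle^2/2$ for $|x|\le1/2$, where $u$ is the first coordinate vector. For small $\delta$, choose $m\ge c_0\delta^{1-d}$ points $x_i$ at mutual distances at least $3\delta$ in a fixed compact subset of $\PPP^\circ$. Put $\psi_i(x)=c_1\delta^s\psi((x-x_i)/\delta)$ and $\kappa=c_1\delta^{s-2}$. For small $c_1$, all the functions $F_0+\sum_i\pm\psi_i$ lie in the ball.

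The play has $m$ phases of $n$ steps. In phase $i$ the outcomes are drawn independently from $x_i$, and Experts 1 and 2 announce $x_i+\Delta u$ and $x_i-\Delta u$, where $\Delta<\delta/2$. Write $R^1,R^2$ for the final regrets. The difference $D_i=R^1(\lambda_{\psi_i})-R^2(\lambda_{\psi_i})$ does not involve Learner's forecasts:
$$
D_i=2\kappa\Delta\sum_{l\text{ in phase }i}\langle e_{\omega_l}-x_i,u\rangle.
$$
The summands are independent, centred, and bounded, and their variances are bounded away from zero. Hence $\EXP|D_i|\ge c_2\kappa\Delta\sqrt n$. Since $\lambda_{F_0}$ is proper and $F_0$ has a bounded Hessian, $\EXP(R^1(\lambda_{F_0})+R^2(\lambda_{F_0}))\ge-c_3mn\Delta^2$.

Let $\sigma_i\in\{-1,1\}$ be the sign of $D_i$. Apply the bound $B$ to Expert~1 with $F_0+\sum_i\sigma_i\psi_i$ and to Expert~2 with $F_0-\sum_i\sigma_i\psi_i$. Adding the two inequalities and taking expectations gives
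$$
2B\ge m\bigl(c_2\kappa\Delta\sqrt n-c_3n\Delta^2\bigr).
$$
Choose $\Delta\sqrt n=c_2\kappa/(2c_3)$, with $n$ so large that $\Delta<\delta/2$. The right-hand side becomes $mc_2^2\kappa^2/(4c_3)$, which is at least a constant times $\delta^{2s-d-3}$. This tends to infinity as $\delta\to0$, a contradiction.

\smallskip
The remaining two parts share some notation. Let $\mu$ be the uniform distribution on $\Omega$. Since $d\ge3$, there are linearly independent $a,b\in\mathbb R^\Omega$ with zero sums and with all entries less than $1/(4d)$ in absolute value. Choose $f,h\in\mathbb R^\Omega$ with $\EXP_af=\EXP_bh=1$ and $\EXP_ah=\EXP_bf=0$. Put $v_\tau=f+\tau h$ for $|\tau|\le1$.

\smallskip
(b) Let Experts 1 and 2 always announce $\mu+b$ and $\mu-b$, and let the outcomes be drawn independently from $\mu+\tau a$. Write $\mathbb E_\tau$ for the expectation over this play. Expert~1 gives the true mean of $v_\tau$, and Expert~2 gives the true mean of $v_{-\tau}$. With $\epsilon_n=\pi_n-\mu-\tau a$ and $T_n=\EXP_{\pi_n-\mu}f$, we get
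\begin{align*}
\mathbb E_\tau\bigl(R_N^1(\lambda^{v_\tau})+R_N^2(\lambda^{v_{-\tau}})\bigr)
&=\sum_{n\le N}\mathbb E_\tau\bigl((\EXP_{\epsilon_n}v_\tau)^2+(\EXP_{\epsilon_n}v_{-\tau})^2\bigr)\\
&\ge2\sum_{n\le N}\mathbb E_\tau(T_n-\tau)^2.
\end{align*}
Here $T_n$ is a function of the past outcomes that does not depend on $\tau$. If all regrets are bounded, then $\sum_n\mathbb E_\tau(T_n-\tau)^2<\infty$ for every $\tau$.

By Pinsker's inequality there is $c>0$ such that, for $\tau\ne\tau'$, the laws of the first $\lfloor c/(\tau-\tau')^2\rfloor$ outcomes under $\tau$ and $\tau'$ are within total variation distance $1/2$. Therefore
$$
\mathbb E_\tau(T_n-\tau)^2+\mathbb E_{\tau'}(T_n-\tau')^2\ge(\tau-\tau')^2/4
\qquad\text{for }n\le c/(\tau-\tau')^2.
$$
Each $\tau$ has an $n_0$ with $\sum_{n>n_0}\mathbb E_\tau(T_n-\tau)^2\le c/10$. Some $n_0$ serves infinitely many $\tau$, and hence arbitrarily close pairs $\tau,\tau'$. Sum the last display over $n_0<n\le c/(\tau-\tau')^2$ and let $\tau-\tau'\to0$. This gives $c/5\ge c/4$, a contradiction.

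\smallskip
(c) Choose a smooth function $\phi$ on $\mathbb R$ such that $\phi(t)=t\ln t$ for $t\ge1/(2d)$, $\phi''>0$ on $[0,1]$, and $\phi''(t)\le1/t$ on $(0,1]$. For a small fixed $\kappa>0$ and $|\tau|\le1$ put
$$
F_\tau(\pi)=\sum_\omega\phi(\pi(\omega))-\kappa(\EXP_\pi v_\tau)^2,
$$
cut off smoothly away from $\PPP$, and let $\lambda_\tau=\lambda_{F_\tau}$. Then $F_\tau\in\FFF_s$ for all $s$, and $\lambda_\tau\in\MMM$ by~\eqref{eq:hess}. At $\mu$, the second derivatives of $F_\tau$ and $F^{\log}$ in the direction $b-\tau a$ coincide, so $\lambda_\tau$ is normalized. On the distributions whose entries all exceed $1/(2d)$ we have $\lambda_\tau=\llog-\kappa\lambda^{v_\tau}$, up to a function of $\omega$.

Let $C$ be any price function on $\LLL$. For some $B$ the set $\{\tau\mid C(\lambda_\tau)\le B\}$ is infinite. So it contains a sequence $\tau_j$ converging to some $\tau_0$, with $t_j=\tau_j-\tau_0\ne0$ and $|t_j|$ decreasing.

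Consider the experiment that repeats $\pi=\mu+b-\tau_0a$ and $\pi'=\mu$ until a bounded stopping time $T$. The factor $\e^{R(\llog;r)}$ changes the law of the outcomes from $\pi$ to $\mu$. Since $\EXP_\pi v_{\tau_j}-\EXP_\mu v_{\tau_j}=t_j$, we obtain
$$
Z(C)\ge\e^{-B}\,\mathbb E\sup_j\e^{\kappa X_j(T)},\qquad
X_j(N)=2t_j\sum_{n\le N}\bigl(v_{\tau_j}(\omega_n)-\EXP_\mu v_{\tau_j}\bigr)-Nt_j^2,
$$
where $\mathbb E$ refers to independent outcomes drawn from $\mu$.

Let $N_j=\lceil t_j^{-2}\rceil$. Since $v_{\tau_0}$ is not constant, $X_j(N_j)$ converges in law to a non-degenerate normal variable. Hence $\limsup_jX_j(N_j)$ exceeds any given number with positive probability. As $t_j\to0$, this upper limit is unaffected by changing finitely many outcomes. By Kolmogorov's zero--one law it is almost surely infinite.

Given $A$, stop at the first $N_j$ with $X_j(N_j)\ge A$, and truncate this stopping time so late that the level is reached with probability at least $1/2$. This gives $Z(C)\ge\e^{\kappa A-B}/2$. Thus $Z(C)=\infty$, and $C$ is not attainable by Theorem~\ref{thm:criterion}(b).
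\end{proof}

\end{document}
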